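\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newcommand{\Sa}{\mathcal{S}}
\newcommand{\Oa}{\mathcal{O}}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
    \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}

\begin{document}
\title{The Taylor expansion of the matrix square root\\ from the binomial series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Del Moral and Niclas on the Fr\'echet
derivatives and the Taylor expansion of the square root of real symmetric positive
definite matrices. Smoothness and the bounds on the derivatives of all orders come
from one termwise comparison, between the binomial series of a matrix and that of
its least eigenvalue. In both the spectral and the Frobenius norm, the resulting
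constants are optimal and do not depend on the dimension.
\end{abstract}

\section{Introduction}

Perturbation bounds for the square root of a positive definite matrix are needed in
numerical analysis, control and filtering. Lipschitz and first order estimates are
classical; see \cite{hemmen}, chapter X of \cite{bhatia} and chapter 6 of
\cite{higham}. Motivated by Ensemble Kalman-Bucy filters, Del Moral and Niclas
\cite{dmn} obtained a recursion for the derivatives of all orders, with explicit
bounds on these derivatives and on the Taylor remainders.

This note gives a simpler proof of their theorem. Expand $\sqrt{x}$ in powers of
$c-x$, with $c$ above the spectrum of the matrix $A$. All the nonconstant terms have
the same sign, and the spectral norm of $cI-A$ is exactly $c-\lambda_{min}(A)$.
The triangle inequality therefore bounds each derivative of the matrix square root
by the corresponding derivative of $\sqrt{x}$ at $x=\lambda_{min}(A)$. This is
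already the required estimate, constant included.

We keep the notation of \cite{dmn}. Let $\Sa_r$ be the space of real symmetric
$(r\times r)$-matrices, $\Sa_r^+$ the open convex cone of positive definite ones,
and $\varphi(A)=A^{1/2}$ the principal square root on $\Sa_r^+$. Throughout,
$\Vert\cdot\Vert$ is either the spectral norm $\Vert\cdot\Vert_2$ or the Frobenius
norm. In both cases, for all real $(r\times r)$-matrices,
\begin{equation}\label{norms}
\Vert X\Vert_2\leq\Vert X\Vert
\quad\mbox{and}\quad
\Vert UXV\Vert\leq\Vert U\Vert_2\,\Vert X\Vert\,\Vert V\Vert_2 .
\end{equation}
For a smooth map $\Upsilon$ on an open subset of $\Sa_r$, the $n$-th Fr\'echet
derivative at $A$ in the directions $H_1,\ldots,H_n$ is written
$\nabla^n\Upsilon(A)\cdot(H_1,\ldots,H_n)$. We shorten this to
$\nabla^n\Upsilon(A)\cdot H$ when every $H_i$ equals $H$, and we put
$\vertiii{\nabla^n\Upsilon(A)}=\sup_{\Vert H\Vert=1}\Vert\nabla^n\Upsilon(A)\cdot H\Vert$.

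We use two facts from elementary calculus; see sections 8.6 and 8.14 of
\cite{dieudonne}. The first is termwise differentiation: if a series of smooth maps
converges on an open set, and the series of $n$-th derivatives converges uniformly
for each $n\geq1$, then the sum is smooth and can be differentiated term by term.
The second is Taylor's formula: if $\Upsilon$ is smooth on a convex open set
containing $A$ and $A+H$, then for $n\geq 0$
\begin{equation}\label{taylor}
\Upsilon(A+H)=\Upsilon(A)+\sum_{1\leq k\leq n}\frac{1}{k!}\,\nabla^k\Upsilon(A)\cdot H
+\overline{\nabla}^{n+1}\Upsilon[A,H],
\end{equation}
where
$$
\overline{\nabla}^{n+1}\Upsilon[A,H]:=\frac{1}{n!}\int_0^1(1-\epsilon)^n\,
\nabla^{n+1}\Upsilon(A+\epsilon H)\cdot H\,d\epsilon .
$$
Finally, $C_n=\frac{(2n)!}{n!\,(n+1)!}$ is the $n$-th Catalan number.

\begin{theo}\label{main}
The map $\varphi$ has Fr\'echet derivatives of all orders on $\Sa_r^+$. Let
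$A\in\Sa_r^+$ and $H\in\Sa_r$. Then
\begin{equation}\label{first}
\nabla\varphi(A)\cdot H=\int_0^\infty e^{-t\varphi(A)}\,H\,e^{-t\varphi(A)}\,dt,
\end{equation}
and for $n\geq2$
\begin{equation}\label{recursion}
\nabla^n\varphi(A)\cdot H=-\nabla\varphi(A)\cdot\Bigg[
\sum_{\substack{p+q=n-2\\ p,q\geq0}}\frac{n!}{(p+1)!\,(q+1)!}
\big[\nabla^{p+1}\varphi(A)\cdot H\big]\big[\nabla^{q+1}\varphi(A)\cdot H\big]\Bigg].
\end{equation}
For every $n\geq0$, in the spectral norm and in the Frobenius norm,
\begin{equation}\label{derivative-bound}
\vertiii{\nabla^{n+1}\varphi(A)}\leq
(n+1)!\,C_n\,2^{-(2n+1)}\,\lambda_{min}(A)^{-(n+1/2)} .
\end{equation}
If moreover $A+H\in\Sa_r^+$, then $\varphi$ has the expansion (\ref{taylor}) for
every $n\geq0$, and
\begin{equation}\label{remainder-bound}
\Vert\overline{\nabla}^{n+1}\varphi[A,H]\Vert\leq
(n+1)\,C_n\,2^{-2n}\,\lambda_{min}(A)^{-(n+1/2)}\,\Vert H\Vert^{n+1}.
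\end{equation}
\end{theo}

Some comments are in order before the proof.

Theorem \ref{main} contains the whole of Theorem 1.1 in \cite{dmn}. There, the
Frobenius norm versions of (\ref{derivative-bound}) and (\ref{remainder-bound})
carry an extra factor $r^{n/2}$.

Neither constant can be lowered, whatever $A\in\Sa_r^+$ is. To see this, let
$\lambda=\lambda_{min}(A)$ and $P=vv^{T}$, where $v$ is a unit eigenvector of $A$
for $\lambda$. Then $\Vert P\Vert=1$ in both norms, and
$$
\varphi(A+sP)=\varphi(A)+\big(\sqrt{\lambda+s}-\sqrt{\lambda}\,\big)P
\qquad(s>-\lambda).
$$
Differentiating in $s$ and using (\ref{scalar}) below shows that
(\ref{derivative-bound}) is an equality. For $H=-\theta\lambda P$ with
$0<\theta<1$, the ratio of the left side of (\ref{remainder-bound}) to the right
side is $\frac12\int_0^1(1-\epsilon)^n(1-\theta\epsilon)^{-(n+1/2)}\,d\epsilon$.
By monotone convergence it tends to $1$ as $\theta\uparrow1$.

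We now compare the proof with earlier ones. The argument of \cite{dmn} starts from
the Ando-Hemmen inequality and runs two inductions. One bounds the candidate
derivatives through the convolution identity for Catalan numbers, and the other
identifies them with the true derivatives. The inverse function theorem and
Leibniz's rule can replace the second induction, but the first one remains.

The other closely related work is that of Bhatia, Singh and Sinha \cite{bss}. They
proved that $\Vert\nabla^n f(A)\Vert=\Vert f^{(n)}(A)\Vert$ in the operator norm for
large classes of functions $f$ on $(0,\infty)$, including the operator monotone
ones; see \cite{bs,bv} for orders one and two. This covers (\ref{derivative-bound})
in the spectral norm, and the idea of comparing with the scalar derivative comes
from these papers. For the square root, that route rests on the representation
$$
\varphi(A)=\frac1\pi\int_0^\infty A\,(tI+A)^{-1}\,t^{-1/2}\,dt .
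$$
One has to establish it, compute the higher derivatives of the resolvent, and
justify differentiating under the improper integral. Together with (\ref{norms}),
this also removes the factor $r^{n/2}$, so our point is the proof rather than that
improvement. Below, smoothness and (\ref{derivative-bound}) are obtained together
by differentiating powers of a matrix. No integral representation, inverse function
theorem, Lipschitz estimate or induction on the bounds is needed.

The individual ingredients are standard. The binomial series is a textbook
construction of the square root \cite[Theorem VI.9]{rs}. The derivatives of a power
are well known, see for example \cite[Proposition 4.3.1]{nikitopoulos}, and so is
the termwise majorization of power series with nonnegative coefficients
\cite[chapter X]{bhatia}. Estimates in a similar spirit are used for commutators
with a square root; see \cite{lv} and the work of Pedersen discussed there. The
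integral solution of the Lyapunov equation is classical, and the short passage from
(\ref{derivative-bound}) to (\ref{remainder-bound}) is the one in \cite{dmn}.

\section{Proof of theorem~\ref{main}}

\paragraph{Smoothness and the estimate (\ref{derivative-bound}).}
Put $f(x)=\sqrt{x}$ and $(k)_n=k(k-1)\cdots(k-n+1)$, and fix $0<\delta<c$. For
$0<x<c$ the binomial series reads
$$
f(x)=\sqrt{c}-\sum_{k\geq1}b_k\,(c-x)^k,
\qquad b_k=(-1)^{k-1}\binom{1/2}{k}\,c^{1/2-k}>0 .
$$
Since the $b_k$ are positive, for $n\geq1$ we have
\begin{equation}\label{majorant}
|f^{(n)}(x)|=\sum_{k\geq n}b_k\,(k)_n\,(c-x)^{k-n}.
\end{equation}
Let $\Oa$ be the open set of matrices in $\Sa_r$ with spectrum in $(\delta,c)$.
Diagonalizing $A\in\Oa$ gives
\begin{equation}\label{series}
\varphi(A)=\sqrt{c}\,I-\sum_{k\geq1}b_k\,(cI-A)^k
\quad\mbox{and}\quad
\Vert cI-A\Vert_2=c-\lambda_{min}(A).
\end{equation}
Differentiating a product in the direction $H_i$ replaces one of its factors $cI-A$
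by $-H_i$, in all possible ways. So the $n$-th derivative of $(cI-A)^k$ vanishes
for $k<n$, and for $k\geq n$ it is a sum of $(k)_n$ products, each made of
$-H_1,\ldots,-H_n$ and $k-n$ factors $cI-A$. By (\ref{norms}), for $k\geq n\geq1$
and $\Vert H_i\Vert\leq1$,
$$
\big\Vert\nabla^n\big[b_k\,(cI-A)^k\big]\cdot(H_1,\ldots,H_n)\big\Vert
\leq b_k\,(k)_n\,\big(c-\lambda_{min}(A)\big)^{k-n}.
$$
The right side is the $k$-th term of (\ref{majorant}) at $x=\lambda_{min}(A)$, and it
is at most the $k$-th term at $x=\delta$. Hence every differentiated series of
(\ref{series}) converges uniformly on $\Oa$. Thus $\varphi$ is smooth on $\Oa$, and
summing over $k$ gives
$$
\vertiii{\nabla^n\varphi(A)}\leq\big|f^{(n)}(\lambda_{min}(A))\big|
\qquad(n\geq1).
$$
As $\delta$ and $c$ vary, the sets $\Oa$ cover $\Sa_r^+$. This proves smoothness,
and also (\ref{derivative-bound}), because for $n\geq0$
\begin{equation}\label{scalar}
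|f^{(n+1)}(x)|=\frac{1\cdot3\cdots(2n-1)}{2^{n+1}}\,x^{-(n+1/2)}
=(n+1)!\,C_n\,2^{-(2n+1)}\,x^{-(n+1/2)} .
\end{equation}

\paragraph{The formulae (\ref{first}) and (\ref{recursion}).}
Write $S=\varphi(A)$ and $X_n=\nabla^n\varphi(A)\cdot H$. Leibniz's rule, applied to
$\varphi(A+\epsilon H)^2=A+\epsilon H$ at $\epsilon=0$, gives
$$
SX_1+X_1S=H,\qquad
SX_n+X_nS=-\sum_{1\leq k<n}\binom{n}{k}X_kX_{n-k}\quad(n\geq2).
$$
Since $S$ is positive definite, every matrix $X$ satisfies
$$
X=-\int_0^\infty\partial_t\big(e^{-tS}Xe^{-tS}\big)\,dt
=\int_0^\infty e^{-tS}\,(SX+XS)\,e^{-tS}\,dt .
$$
The choice $X=X_1$ yields (\ref{first}). The choice $X=X_n$ then yields
$X_n=\nabla\varphi(A)\cdot[SX_n+X_nS]$, which is (\ref{recursion}) with $k=p+1$.

\paragraph{The estimate (\ref{remainder-bound}).}
Let $A+H\in\Sa_r^+$. Formula (\ref{taylor}) applies because $\varphi$ is smooth on
the convex set $\Sa_r^+$. From $A+\epsilon H=(1-\epsilon)A+\epsilon(A+H)$ we get
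$\lambda_{min}(A+\epsilon H)\geq(1-\epsilon)\lambda_{min}(A)$ for $0\leq\epsilon<1$.
Using (\ref{derivative-bound}) at $A+\epsilon H$ inside the integral remainder, we
obtain
$$
\Vert\overline{\nabla}^{n+1}\varphi[A,H]\Vert\leq
\frac{(n+1)\,C_n\,\Vert H\Vert^{n+1}}{2^{2n+1}\,\lambda_{min}(A)^{n+1/2}}
\int_0^1(1-\epsilon)^{-1/2}\,d\epsilon .
$$
The integral equals $2$, and (\ref{remainder-bound}) follows. \qed

\end{document}
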